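\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{Exact coverage error of empirical likelihood\\ in a nonlinear model with missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear regression whose responses are missing at random is considered. The complete-case empirical likelihood (EL) statistic, built on least squares (LS) or least absolute deviation (LAD) scores, is known to be asymptotically $\chi^2$. We obtain the leading term of the error in this Wilks theorem, with no moment assumption beyond a finite variance. A smoothness condition is used, which holds for the LS method whenever the errors have a conditional density. At every level, the EL confidence region eventually undercovers, by an amount of exact order $n^{-1}\E\min(\|Z\|^4,n^2)$, where $Z$ is the standardized score. In particular, the coverage error is $O(n^{-1})$ if and only if the score has a fourth moment. A critical value computed from the leverages removes the leading term, even when the Bartlett factor does not exist.\\
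{\it Keywords:} nonlinear model; missing at random; empirical likelihood; coverage error; heavy tails.
\end{abstract}

\section{Introduction}
In a regression with missing responses, confidence regions for the parameter are often built by the empirical likelihood (EL) method of Owen (1990). They are calibrated by a $\chi^2$ limit, so their reliability depends on how fast this limit is reached. The question matters most when the errors have heavy tails.

The $\chi^2$ limit was obtained by Xue (2009) for a linear model with missing responses. Ciuperca (2010, Theorem 3.1) proves it on the complete cases of a nonlinear model, for least squares (LS) and least absolute deviation (LAD) scores. That theorem needs only a finite variance of the score, and it gives no rate. For first-order results in growing dimension, see Hjort et al.\ (2009) and Shen and Xu (2026).

Concerning the rate, DiCiccio et al.\ (1991) show that the coverage error of EL is $O(n^{-1})$ and that a Bartlett correction reduces it to $O(n^{-2})$. Chen (1993) treats linear regression, Chen and Cui (2007) general moment restrictions, and Whang (2006) quantile regression with smoothed scores. This theory rests on Edgeworth expansions for smooth functions of means (Bhattacharya and Ghosh, 1978), applied to several powers of the score. It therefore needs moments of high order. For example, Theorem 1 of Liu and Chen (2010) assumes 18 moments and Cram\'er's condition. Tsao (2004) bounds the coverage from above in small samples, using the convex hull constraint.

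Minimal moment conditions are better understood for sums (Hall, 1982) and for the Student statistic (Hall, 1987). The work closest to ours in method is Hall and Wang (2004), who find the leading term in the central limit theorem for the scalar Student statistic. We borrow their idea of treating the largest observation separately. Their rate includes truncated moments of odd order. In a $\chi^2$ approximation these cancel to first order, so a finer remainder is required. To our knowledge, no leading term has been published for EL under a finite variance alone.

In this paper we replace the limit in Ciuperca's theorem by an expansion which is uniform in the level and needs no additional moment. The leading term is explicit, and an exact identity shows that it has a fixed sign. This gives matching upper and lower bounds for the coverage error, and necessary and sufficient conditions for each polynomial rate. The usual $n^{-1}$ term is valid, with remainder $o(n^{-1})$, as soon as its coefficient is defined. When the fourth moment is infinite, a different and larger term takes its place. We also give a correction which removes the leading term in both cases. The dimension and the distribution are fixed throughout, and statistics built on imputed responses are not studied.

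Section 2 sets out the model and the assumptions. The expansion and the exact rate are in Section 3. Section 4 specializes them to the LS method with heavy-tailed errors, and Section 5 gives the corrected region. All proofs are in Section 6.

\section{Notations and model}
Consider the model
\[
Y_i=f(X_i,\beta)+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $X_i\in\R^p$ and a parameter $\beta\in\R^d$ of true value $\beta^0$. The covariates are always observed, and $\delta_i\in\{0,1\}$ equals 1 when $Y_i$ is observed. The triples $(X_i,\varepsilon_i,\delta_i)$ are independent copies of $(X,\varepsilon,\delta)$, and $\PP[\delta=1|X,Y]=\pi(X)>0$. With $\dot f=\partial f/\partial\beta$, the score $g_i(\beta)$ is one of
\[
g_{i,LS}(\beta)=\delta_i[Y_i-f(X_i,\beta)]\dot f(X_i,\beta),\qquad
g_{i,LAD}(\beta)=\delta_i\,\mathrm{sign}(Y_i-f(X_i,\beta))\dot f(X_i,\beta).
\]
The empirical log-likelihood ratio, in its usual dual form, is
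\begin{equation}\label{ln}
l_n(\beta)=2\sup_{\lambda\in\R^d}\sum_{i=1}^n\log(1+\lambda^tg_i(\beta)),
\end{equation}
where $\log y=-\infty$ for $y\le0$. Write $\dot f(X)=\dot f(X,\beta^0)$ and
\[
\mathbf A=\E[\pi(X)\dot f(X)\dot f^t(X)],\qquad \mathbf B=\E[\pi(X)\varepsilon^2\dot f(X)\dot f^t(X)].
\]
We assume (H1) for the LS method, (H1bis) for the LAD method, and (HA) for both:\\
{\bf (H1)} $\E[\varepsilon|X]=0$ and $\E[\varepsilon^2|X]>0$ almost surely, and $\mathbf B$ is finite.\\
{\bf (H1bis)} $\PP[\varepsilon>0|X]=\PP[\varepsilon<0|X]=1/2$.\\
{\bf (HA)} $\dot f(X)$ is bounded and $\mathbf A$ is positive definite.\\
These conditions are also used by Ciuperca (2010), and they are in force in all our statements. The standardized score is $Z_i=\mathbf B^{-1/2}g_{i,LS}(\beta^0)$, respectively $Z_i=\mathbf A^{-1/2}g_{i,LAD}(\beta^0)$. A generic copy $Z$ satisfies
\begin{equation}\label{std}
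\E Z=0,\qquad \E ZZ^t=I.
\end{equation}
Some results use a condition of Cram\'er type, in which $\mathbf K$ runs over the symmetric matrices:\\
{\bf (HC)} $\limsup_{\|u\|\to\infty}\sup_{\mathbf K}|\E\exp(iu^tZ+iZ^t\mathbf KZ)|<1$.

Let $G_d$ and $\gamma_d$ be the distribution function and the density of $\chi^2(d)$. For $\alpha\in(0,1)$, let $c=c_{1-\alpha;d}$ be its $(1-\alpha)$ quantile. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and $N$ is a ${\cal N}_d(0,I)$ vector. The rate will be expressed by
\[
\rho_n=n^{-1}\E\min(\|Z\|^4,n^2)=n\PP[\|Z\|>\sqrt n]+n^{-1}\E[\|Z\|^4;\|Z\|\le\sqrt n].
\]
By dominated convergence $\rho_n\to0$, while $n\rho_n$ increases to $\E\|Z\|^4\in(0,\infty]$.

\section{Asymptotic properties}
We begin with two lemmas. The first shows that (HC) is a mild condition in this model.

\begin{lemma}\label{lemC}
(i) For the LS method, (HC) holds if $\varepsilon$ has a conditional density given $X$.\\
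(ii) For the LAD method, (HC) holds if $\limsup_{\|u\|\to\infty}\E\cos(u^tZ)<1$. This is so if $X$ has a density and $1,\dot f_1,\dots,\dot f_d$ are real analytic and linearly independent on a connected open set ${\cal O}$ with $\PP[X\in{\cal O}]>0$.
\end{lemma}

Suppose that one score is large, equal to $\sqrt n\,z$. If its logarithm in (\ref{ln}) is kept and the other terms are replaced by their quadratic approximation, we are led to
\[
\Psi(w,z)=\sup_{\lambda\in\R^d}\{2\lambda^tw-\|\lambda\|^2+2\log(1+\lambda^tz)\}.
\]
The law of $\Psi(N,z)$ depends only on $r=\|z\|$. Let $\Psi_r$ have this law, and put
\[
H(r,x)=G_d(x)-\PP[\Psi_r\le x].
\]
Thus $H(0,x)=0$. By the next lemma, a large score lowers the coverage whatever its size and whatever the level.

\begin{lemma}\label{lemH}
There is a constant $C$ such that:\\
(i) $0<\partial_rH(r,x)\le C\min(r^3,r^{-1})$ for all $r,x>0$;\\
(ii) $\sup_{x\ge0}|r^{-4}H(r,x)-\gamma_{d+2}(x)/2|\to0$ as $r\to0$;\\
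(iii) $0<\PP[x<\Psi_r\le x']\le C(x'-x)^{1/2}$ for all $r\ge0$ and $0\le x<x'$.
\end{lemma}

Define
\begin{equation}\label{Dn}
D_n(x)=n\E H\Big(\frac{\|Z\|}{\sqrt n},x\Big)-\frac{1}{3n}\big\|\E[Z^{\otimes3};\|Z\|\le\sqrt n]\big\|^2\gamma_{d+2}(x).
\end{equation}
Our main result identifies $D_n$ as the leading term in the Wilks theorem.

\begin{theorem}\label{th1}
Write $\PP[l_n(\beta^0)\le x]=G_d(x)-D_n(x)+e_n(x)$ for $x\ge0$.\\
(i) Under (HC), $\sup_x|e_n(x)|=o(\rho_n)$.\\
(ii) With or without (HC), $\sup_x|e_n(x)|=o(\rho_n)+O(n^{-1/2})$ and $\int_0^\infty e_n(x)e^{-x/2}dx=o(\rho_n)$.
\end{theorem}

The two terms of (\ref{Dn}) never cancel, and this yields the exact rate. Let $CP_n=\PP[l_n(\beta^0)\le c]$ be the coverage probability of the region $\{\beta;\,l_n(\beta)\le c\}$, and let $\Delta_n=\sup_x|\PP[l_n(\beta^0)\le x]-G_d(x)|$.

\begin{theorem}\label{th2}
Fix $\alpha\in(0,1)$. There are constants $C_1,C_2>0$ such that, for all large $n$:\\
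(i) under (HC), $\;C_1\rho_n\le(1-\alpha)-CP_n\le\Delta_n\le C_2\rho_n$;\\
(ii) with or without (HC), $\;C_1\rho_n\le\Delta_n\le C_2(\rho_n+n^{-1/2})$.
\end{theorem}

The accuracy at a single level therefore characterizes the tail of the score.

\begin{corollary}\label{cor1}
Assume (HC) and fix $\alpha\in(0,1)$.\\
(i) $CP_n=1-\alpha+O(n^{-1})$ if and only if $\E\|Z\|^4<\infty$. In that case, uniformly in $x$,
\[
\PP[l_n(\beta^0)\le x]=G_d(x)-\frac bn\gamma_{d+2}(x)+o(n^{-1}),\qquad
b=\tfrac12\E\|Z\|^4-\tfrac13\|\E Z^{\otimes3}\|^2>0.
\]
(ii) For $2<\nu<4$, $CP_n=1-\alpha+O(n^{1-\nu/2})$ if and only if $\PP[\|Z\|>t]=O(t^{-\nu})$.
\end{corollary}

Here $b/d$ is the Bartlett factor of DiCiccio et al.\ (1991). Its sign for $d>1$ is left undecided in Liu and Chen (2010). It follows from the multivariate form of Pearson's inequality between kurtosis and skewness.

\begin{remark}
Theorems \ref{th1} and \ref{th2}, Corollary \ref{cor1} and Theorem \ref{th3} below use the model only through (\ref{std}). They hold for the statistic (\ref{ln}) of any centered i.i.d.\ estimating function with finite nonsingular variance, and in particular for a mean.
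\end{remark}

\begin{remark}
The LAD score is bounded. Under Lemma \ref{lemC}(ii), the unsmoothed LAD region thus has coverage error of exact order $n^{-1}$, even for Cauchy errors. The term $n^{-1/2}$ cannot be dropped without (HC): for the LAD method with $f(x,\beta)=\beta$, $\pi\equiv1$ and $n$ even, $l_n(\beta^0)$ has an atom of order $n^{-1/2}$ at 0.
\end{remark}

\section{Special case of the LS method with heavy-tailed errors}
For regularly varying errors, the leading term separates the effect of the tail from that of the design and of the missing data.

\begin{corollary}\label{cor2}
Consider the LS method. Let $\varepsilon$ be independent of $X$, with a density and a finite variance $\sigma^2$. Suppose that $\PP[|\varepsilon|>t]$ is regularly varying with index $-\nu$, where $2\le\nu<4$. Then
\[
(1-\alpha)-CP_n\sim n\PP[|\varepsilon|>\sigma\sqrt n]\;\E\big[\pi(X)\{\dot f^t(X)\mathbf A^{-1}\dot f(X)\}^{\nu/2}\big]\int_0^\infty r^{-\nu}\partial_rH(r,c)\,dr,
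\]
and the integral is finite and positive.
\end{corollary}

For Student errors with three degrees of freedom, the LS region thus undercovers by an amount of order $n^{-1/2}$. Under Lemma \ref{lemC}(ii), the LAD region in the same model has error of order $n^{-1}$. This supports the advice of Ciuperca (2010), drawn from simulations, to use LAD scores when there are outliers.

\section{An application: a corrected confidence region}
When $\E\|Z\|^4=\infty$ there is no Bartlett factor, but the leading term can still be removed. Let $c(r)$ be the $(1-\alpha)$ quantile of $\Psi_r$. This function depends only on $d$ and $\alpha$, and $c(0)=c$. With all scores evaluated at $\beta$, put
\[
h_{ij}=g_i^t\Big(\sum_{k=1}^ng_kg_k^t\Big)^{-1}g_j,\qquad r_i=\Big(\frac{h_{ii}}{1-h_{ii}}\Big)^{1/2},
\]
\[
\hat c_n(\beta)=c+\sum_{i=1}^n[c(r_i)-c]-\frac c{3d}\sum_{i\ne j}h_{ij}^3 .
\]
If one of these quantities is undefined, we set $\hat c_n(\beta)=c$.

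\begin{theorem}\label{th3}
Under (HC), $\PP[l_n(\beta^0)\le\hat c_n(\beta^0)]=1-\alpha+o(\rho_n)$.
\end{theorem}

By Theorem \ref{th2}, the coverage error of $\{\beta;\,l_n(\beta)\le\hat c_n(\beta)\}$ is negligible compared with that of the usual region, for every law satisfying (\ref{std}) and (HC). No tail index has to be estimated.

\section{Appendix: proofs}
The letter $C$ stands for positive constants whose value may change from one occurrence to the next and does not depend on $n$.\medskip

\noindent{\bf Proof of Lemma \ref{lemC}.}
Condition (HC) is invariant under invertible linear maps, so we check it for $g=g_1(\beta^0)$.

(i) Let $\omega_X(s)=\sup_{|a|\ge s,\,a'\in\R}|\E[e^{i(a\varepsilon+a'\varepsilon^2)}|X]|$. By van der Corput's estimates, the integral of $e^{i(ay+a'y^2)}$ over a subinterval of $[-k,k]$ is $O(|a'|^{-1/2})$ if $|a'|\ge|a|/(4k)$, and $O(|a|^{-1})$ otherwise. Approximating the conditional density in $L^1$ by step functions gives $\omega_X(s)\to0$ almost surely as $s\to\infty$. By (HA), there is $s_0>0$ with $\PP[\delta=1,|u^t\dot f(X)|\ge s_0\|u\|]\ge s_0$ for all $u$. Hence the modulus in (HC) is at most $1-s_0+\E\omega_X(s_0\|u\|)$, which tends to $1-s_0$.

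(ii) Given $(X,\delta)$, the sign of $\varepsilon$ is uniform and does not affect $g^t\mathbf Kg$. The modulus is therefore at most $\E|\cos u^tg|\le\{(1+\E\cos2u^tg)/2\}^{1/2}$, which proves the first claim.

For the second, linear independence implies that the vectors $\partial\dot f(x)/\partial x_k$, for $x\in{\cal O}$ and $k\le p$, span $\R^d$. So the analytic map $(x^1,\dots,x^d)\mapsto\sum_j\dot f(x^j)$ on ${\cal O}^d$ has rank $d$ somewhere, and hence almost everywhere. It sends absolutely continuous measures to absolutely continuous measures. By the Riemann--Lebesgue lemma, $(\E[\pi(X)e^{iu^t\dot f(X)};X\in{\cal O}])^d\to0$. Thus $\limsup\E\cos u^tg\le1-\E[\pi(X);X\in{\cal O}]<1$.
\fin

\noindent{\bf Proof of Lemma \ref{lemH}.}
First let $d=1$ and $r>0$. Write $\psi=\Psi(w,r)$, let $\lambda$ be the maximizer, and put $y=1+r\lambda>0$. The first-order condition and the envelope formula give
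\begin{equation}\label{par}
w=\lambda-\frac ry,\qquad \psi=\lambda^2+2\Big(\log y-1+\frac1y\Big),\qquad \partial_w\psi=2\lambda,\qquad \partial_r\psi=\frac{2\lambda}y .
\end{equation}
The map $\lambda\mapsto w$ is an increasing bijection from $(-1/r,\infty)$ onto $\R$. For $x>0$, the set $\{\psi\le x\}$ is an interval $[w_-,w_+]$. Its endpoints satisfy $\lambda_-<0<\lambda_+$, $|\lambda_\pm|\le\sqrt x$ and $\partial_rw_\pm=-1/y_\pm$. Relations (\ref{par}) also give $w^2=\psi-2\log y+r^2/y^2$. With $\varphi$ the standard normal density, we obtain the identity
\begin{equation}\label{id}
\partial_rH(r,x)=\frac{\varphi(w_+)}{y_+}-\frac{\varphi(w_-)}{y_-}
=\varphi(\sqrt x)\Big[e^{-r^2/(2y_+^2)}-e^{-r^2/(2y_-^2)}\Big].
\end{equation}
It is positive because $y_-<1<y_+$.

The bracket is at most $Cr^3\sqrt x$ if $r\sqrt x\le1/2$, and at most $1\le8r^3x^{3/2}$ otherwise. So $r^{-3}\partial_rH\le C(x^{1/2}+x^{3/2})e^{-x/2}$. Next, $r/y_+\le1$ if $\lambda_+\ge1$, and otherwise $r/y_+=\lambda_+-w_+\le1+|w_+|$. Hence $r\partial_rH\le C$, and (i) follows.

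As $r\to0$ with $x$ bounded, $\lambda_\pm=\pm\sqrt x(1+O(r^2))$, and the bracket is $2r^3\sqrt x(1+o(1))$ uniformly. Together with the bound above, this gives $r^{-3}\partial_rH\to2\sqrt x\varphi(\sqrt x)=2\gamma_3(x)$ uniformly in $x>0$. Integration in $r$ gives (ii).

For (iii), the density of $\Psi_r$ at $x$ is $\sum_\pm\varphi(w_\pm)/(2|\lambda_\pm|)>0$. A term with $|\lambda|\ge1$ is bounded. If $|\lambda|<1$, then $r/y\le1+|w|$, and there are two cases. If $r|\lambda|\ge1/2$, then $1/|\lambda|\le3r/y\le3(1+|w|)$. If $r|\lambda|<1/2$, then $r\le2(1+|w|)$ and $x\le C\lambda^2(1+r^2)$, so $1/|\lambda|\le C(1+|w|)x^{-1/2}$. The density is thus at most $C(1+x^{-1/2})$, as it is for $r=0$. This proves (iii).

In dimension $d$, $\Psi_r$ is the sum of its one-dimensional version and an independent $\chi^2(d-1)$ variable. All three claims follow by convolution, since $\gamma_3*\gamma_{d-1}=\gamma_{d+2}$.
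\fin

\noindent{\bf Truncation.}
Write $\rho=\rho_n$ and $l_n=l_n(\beta^0)$, and take $n$ large. Recall that $n^{-1}\le C\rho$. Put
\[
\eta=\rho^{1/40},\qquad L=\rho^{-\kappa}.
\]
Finitely many powers $L^C$ occur below, with exponents that do not depend on $\kappa$. We fix $\kappa>0$ so small that all of them are at most $\eta^{-1/4}$. A quantity is called {\it negligible} if it is $O(\rho^k)$ for every $k$.

Call $Z_i$ {\it small} if $\|Z_i\|\le\eta\sqrt n$, and {\it large} otherwise. The probability $p_n$ of being large satisfies $np_n\le\rho/\eta^4=\rho^{9/10}$. Let $\PP'$ and $\E'$ refer to the law conditioned on all scores being small. Then $\Sigma=\E'ZZ^t\to I$. Neither $l_n$ nor the $h_{ij}$ change if $Z_i$ is replaced by $z_i=(n\Sigma)^{-1/2}Z_i$. Under $\PP'$ we have $\|z_i\|\le2\eta$ and $n\E'zz^t=I$. Put
\[
\mu=n\E'z,\qquad m_3=n\E'z^{\otimes3},\qquad m_4=n\E'z^{\otimes4},\qquad k_4=n\E'\|z\|^4.
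\]
Then
\begin{equation}\label{mom}
n\E'\|z\|^{4+j}\le C_j\eta^j\rho\quad(j\ge0),\qquad n\E'\|z\|^3\le C\sqrt\rho,\qquad \|\mu\|=o(\sqrt\rho).
\end{equation}
The second bound follows from the first by Cauchy--Schwarz. For the third, $\E Z=0$ gives
\[
\|\mu\|\le C\sqrt n\,\E[\|Z\|;\|Z\|>\eta\sqrt n]\le C\rho\eta^{-3}+C\big(\rho\,\E[\|Z\|^2;\|Z\|>\sqrt n]\big)^{1/2}.
\]
Define
\[
W=\sum z_i,\qquad V=\sum z_iz_i^t-I,\qquad T=\sum z_i^{\otimes3},\qquad F=\sum z_i^{\otimes4},\qquad U=(V,T,F).
\]
The sum $\tau=\sum\|z_i\|^4$ is a linear function of $F$, with $\|F\|\le\tau\le d\|F\|$. Let $S=\tau+\|T\|^2+\|V\|^2$. Rosenthal's inequality and (\ref{mom}) give, for $k\ge2$,
\begin{equation}\label{ros}
\E'\|W\|^k\le C_k,\qquad \E'\|U\|^k\le C_k(\rho^{k/2}+\eta^{2k-4}\rho)\le2C_k\eta^{2k-4}\rho .
\end{equation}
So the complement of ${\cal E}=\{\|W\|\le L,\|U\|\le\eta\}$ has negligible $\PP'$-probability.

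Square brackets denote contraction of a tensor. For instance $T[w]$ is a matrix, $T[w^2]$ a vector and $T[w^3]$ a number. Put
\[
q(\lambda)=-V[\lambda^2]+\tfrac23T[\lambda^3]-\tfrac12F[\lambda^4],\qquad q_1=q(W),\qquad q_2=\|T[W^2]-VW\|^2 .
\]
Then $q_1+q_2=W^tMW$ with $M=-V+\frac23T[W]-\frac12F[W^2]+(T[W]-V)^2$. As in DiCiccio et al.\ (1991), we work with an approximate signed root,
\[
R_0=(I+M/2-M^2/8)W .
\]
The proof of Theorem \ref{th1} uses three further lemmas.

\begin{lemma}\label{lemA}
If all scores are small and ${\cal E}$ holds, then $l_n=\|R_0\|^2(1+O(L^C\eta S))$, with nonrandom constants.
\end{lemma}
{\bf Proof.} If $W=0$, both sides vanish. Otherwise, for $\|\lambda\|\le3\|W\|$, Taylor's formula gives
\[
2\sum\log(1+\lambda^tz_i)=\|W\|^2-\|\lambda-W\|^2+q(\lambda)+O(L^3\eta\tau\|W\|^2).
\]
The left side is concave, vanishes at 0, and is negative when $\|\lambda\|=3\|W\|$. Its supremum is therefore attained in this ball. In the ball,
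\[
q(\lambda)=q_1+\nabla q(W)^t(\lambda-W)+O(L^2\|U\|\,\|\lambda-W\|^2),\qquad \|\nabla q(W)\|\le CL^2\|U\|\,\|W\|.
\]
We maximize the resulting upper and lower quadratic bounds, and use $\|U\|^3+\|U\|\|F\|\le C\eta S$. Since $\nabla q(W)/2=T[W^2]-VW-F[W^3]$, we get
\[
l_n=\|W\|^2+q_1+q_2+O(L^C\eta S\|W\|^2).
\]
Finally, $\|R_0\|^2=W^t(I+M+O(\|M\|^3))W$ and $\|M\|\le CL^2\|U\|$.
\fin

Call a sequence of functions {\it admissible} if it has the properties claimed for $e_n$ in Theorem \ref{th1}. A sequence lying between two admissible sequences is admissible.

\begin{lemma}\label{lemB}
Let $a_1,a_2,a_3$ be nonrandom sequences, with $a_1,a_2$ bounded and $a_3\to0$. Put
\[
R=(1+a_1\tau+a_2\|T\|^2+a_3\|V\|^2)R_0,\qquad b_n=(\tfrac12+2da_1)k_4+(2da_2-\tfrac13)\|m_3\|^2 .
\]
Then $\PP'[\|R\|^2\le x]-G_d(x)+b_n\gamma_{d+2}(x)$ is admissible.
\end{lemma}
{\bf Proof.} The vector $R=R(W,U)$ is a polynomial of fixed degree with bounded coefficients, and $R(w,0)=w$.

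\underline{Step 1: low frequencies.}
Let $\zeta\in\mathbb C^d$ with $\|\zeta\|\le2L$, and let $\Lambda=\E'e^{\zeta^tz}$. We write $\doteq$ for equality up to $O(L^C\eta\rho)$. By (\ref{mom}) and Taylor's formula,
\begin{align*}
&n\log\Lambda\doteq\zeta^t\mu+\tfrac12\zeta^t\zeta+\tfrac16m_3[\zeta^3]+\tfrac1{24}m_4[\zeta^4]-\tfrac1{8n}(\zeta^t\zeta)^2,\\
&n\E'[(zz^t-I/n)e^{\zeta^tz}]\doteq m_3[\zeta]+\tfrac12m_4[\zeta^2]-\tfrac1{2n}(\zeta^t\zeta)I,\\
&n\E'[z^{\otimes3}e^{\zeta^tz}]\doteq m_3+m_4[\zeta],\qquad n\E'[z^{\otimes4}e^{\zeta^tz}]\doteq m_4,\\
&n\E'[(zz^t-I/n)^{\otimes2}e^{\zeta^tz}]\doteq m_4-\tfrac1nI\otimes I .
\end{align*}
For the other products of two of $zz^t-I/n$, $z^{\otimes3}$, $z^{\otimes4}$, the corresponding expression is $\doteq0$.

Each coordinate of $U$ has the form $\sum_iu(z_i)$. Its product with $e^{\zeta^tW}$ has mean $n\Lambda^{n-1}\E'[ue^{\zeta^tz}]$. For a product of two coordinates, the mean is
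\[
n\Lambda^{n-1}\E'[uu'e^{\zeta^tz}]+n(n-1)\Lambda^{n-2}\E'[ue^{\zeta^tz}]\,\E'[u'e^{\zeta^tz}].
\]
Hence, for every monomial $\Xi$ of degree at most 2 in $U$,
\begin{equation}\label{tab}
\E'[\Xi e^{\zeta^tW}]=e^{\zeta^t\mu+\zeta^t\zeta/2}\{\Pi_\Xi(\zeta)+O(L^C\eta\rho)\},
\end{equation}
where
\begin{align*}
&\Pi_1=1+\tfrac16m_3[\zeta^3]+\tfrac1{72}m_3[\zeta^3]^2+\tfrac1{24}m_4[\zeta^4]-\tfrac1{8n}(\zeta^t\zeta)^2,\\
&\Pi_V=(1+\tfrac16m_3[\zeta^3])m_3[\zeta]+\tfrac12m_4[\zeta^2]-\tfrac1{2n}(\zeta^t\zeta)I,\\
&\Pi_T=(1+\tfrac16m_3[\zeta^3])m_3+m_4[\zeta],\qquad \Pi_F=m_4,\\
&\Pi_{V\otimes V}=m_3[\zeta]\otimes m_3[\zeta]+m_4-\tfrac1nI\otimes I,\qquad
\Pi_{V\otimes T}=m_3[\zeta]\otimes m_3,\qquad \Pi_{T\otimes T}=m_3\otimes m_3,
\end{align*}
and $\Pi_\Xi=0$ for quadratic monomials containing $F$.

For a function $\psi$ with bounded derivatives, let $\psi_\Xi(w)$ be the coefficient of $\Xi$ in the second-order Taylor polynomial of $U\mapsto\psi(R(w,U))$ at 0. Integration by parts defines a signed measure $Q_\mu$ of mass 1 through
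\begin{equation}\label{Q}
\int\psi\,dQ_\mu=\sum_\Xi\E\big[(\Pi_\Xi(\nabla)\psi_\Xi)(N+\mu)\big].
\end{equation}
Its density is $\{1+P_1(w,\mu)+P_2(w,\mu)\}\varphi_d(w-\mu)$, where $\varphi_d$ is the density of $N$ and $P_1,P_2$ are polynomials of bounded degree. Here $P_1$ collects the terms linear in $m_3$, and the coefficients of $P_2$ are $O(\rho)$. Each term linear in $m_3$ has three factors $w$ or $\nabla$, so $P_1(w,0)$ is odd.

Take $\psi(w)=e^{it^tw}$ with $\|t\|\le L$. On ${\cal E}$ the Taylor remainder is $O(L^C\|U\|^3)$, and $\E'\|U\|^3\le C\eta^2\rho$. The contribution of ${\cal E}^c$ is negligible by (\ref{ros}). Each $\psi_\Xi(w)$ is $e^{it^tw}$ times a polynomial with coefficients $O(L^C)$. To compute $\E'[\Xi\psi_\Xi(W)]$ we differentiate (\ref{tab}), using Cauchy's inequalities on the unit polydisc around $\zeta=it$, where the exponential factor is bounded. This gives
\begin{equation}\label{low}
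|\E'e^{it^tR}-\hat Q_\mu(t)|\le CL^C\eta\rho,\qquad\|t\|\le L .
\end{equation}

\underline{Step 2: the radial part of $Q_\mu$.}
We show that, uniformly in $x$,
\begin{equation}\label{rad}
Q_\mu(\|w\|^2\le x)=G_d(x)-b_n\gamma_{d+2}(x)+o(\rho).
\end{equation}
Odd functions integrate to zero over a centered ball. So replacing $\mu$ by 0 changes the left side by $O(\|\mu\|^2+\|\mu\|\sqrt\rho)=o(\rho)$. Replacing $a_3$ by 0 changes it by $O(|a_3|\rho)$. We may thus take $\mu=0$ and $a_3=0$.

For $\theta>0$, let $\psi(w)=e^{-\theta\|w\|^2}$, $v=(1+2\theta)^{-1}$ and $\bar v=v-1=-2\theta v$. Apart from monomials with $\Pi_\Xi=0$, the Taylor polynomial of $\psi(R)$ is
\[
\psi(W)\{1-\theta(q_1+q_2)+\tfrac12\theta^2q_1^2-2\theta(a_1\tau+a_2\|T\|^2)\|W\|^2\}.
\]
Let $w\sim{\cal N}_d(0,vI)$, let $y$ be $i$ times an independent standard normal vector, and put $\zeta=w+y$. The Hermite tensors are $\E[\zeta^{\otimes k}|w]$. Hence, for polynomials $\Pi$ and $P$,
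\[
\E[\Pi(\nabla)(P\psi)(N)]=v^{d/2}\E[\Pi(\zeta)P(w)].
\]
We evaluate (\ref{Q}) by Wick's formula, with $\E\zeta\zeta^t=\bar vI$ and $\E\zeta w^t=\E ww^t=vI$, and omit the factor $v^{d/2}$. The terms linear in $m_3$ vanish.

The terms in $m_4$ come, in this order, from $\Pi_1$, the three parts of $q_1$, $q_2$ and $q_1^2$. They give
\[
k_4\{\tfrac18\bar v^2+\tfrac12\theta(\bar vv+2v^2)-2\theta v^2+\tfrac32\theta v^2-\theta v+\tfrac32\theta^2v^2\}=\tfrac14k_4\bar v .
\]
The terms with an explicit factor $1/n$ give
\[
n^{-1}\{-\tfrac18d(d+2)\bar v^2-\tfrac12\theta(d^2\bar vv+2dv^2)+\theta dv-\tfrac12\theta^2d(d+2)v^2\}=0 .
\]
The terms quadratic in $m_3$, other than the one containing $a_2$, give $\frac12\E\Omega^2-\theta\,\E\{m_3[y,w]^tm_3[y,w]\}$, where
\begin{align*}
\Omega&=\tfrac16m_3[\zeta^3]+\theta m_3[\zeta,w^2]-\tfrac23\theta m_3[w^3]\\
&=\tfrac1{6v}m_3[w^3]+\tfrac1{2v}m_3[w^2,y]+\tfrac12m_3[w,y^2]+\tfrac16m_3[y^3].
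\end{align*}
The pairings inside one factor $\Omega$ cancel, the first term against the third and the second against the fourth. So $\E\Omega^2=(\frac v6-\frac12+\frac v2-\frac16)\|m_3\|^2=\frac23\bar v\|m_3\|^2$, and this group equals $(\frac13\bar v+\theta v)\|m_3\|^2=-\frac16\bar v\|m_3\|^2$. Finally, the terms in $a_1,a_2$ give $d\bar v(a_1k_4+a_2\|m_3\|^2)$.

In total, $\int\psi\,dQ_0=v^{d/2}\{1+b_n(v-1)/2\}$. This is the Laplace--Stieltjes transform of $G_d+\frac12b_n(G_{d+2}-G_d)=G_d-b_n\gamma_{d+2}$, which proves (\ref{rad}).

\underline{Step 3: high frequencies.}
We condition on all but a few observations, as is done for $U$-statistics (see Bickel et al., 1986). We choose these few among the bounded scores, so that no moment is needed.

Let $\E_0$ refer to the law of $Z$ given $\|Z\|\le M_0$. The constant $M_0$ is so large that this event has probability at least $3/4$ and the conditional covariance is nonsingular. For a real function $\vartheta$, put
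\[
|\vartheta|_*^2=1-|\E_0e^{i\vartheta(Z)}|^2=\tfrac12\E_0|e^{i\vartheta(Z_1)-i\vartheta(Z_2)}-1|^2 .
\]
The second form shows that $|\cdot|_*$ is subadditive and that $|\vartheta|_*\le\sup_{\|Z\|\le M_0}|\vartheta(Z)|$. For a small $u_0>0$, Taylor's formula gives
\begin{equation}\label{c1}
|u^tZ|_*\ge C^{-1}\|u\|,\qquad\|u\|\le u_0 .
\end{equation}
Under (HC) we instead take $u_0$ and $M_0$ large enough that
\begin{equation}\label{c2}
|u^tZ+Z^t\mathbf KZ|_*\ge C^{-1},\qquad\|u\|\ge u_0,\ \text{all }\mathbf K .
\end{equation}
Then (\ref{c1}) holds for this $u_0$ too, because $|ku^tZ|_*\le k|u^tZ|_*$ for positive integers $k$. Let $t_n=L/\rho$ under (HC), and $t_n=\min(L/\rho,u_0\sqrt n/2)$ otherwise. We claim that
\begin{equation}\label{high}
\sup_{L\le\|t\|\le t_n}|\E'e^{it^tR}|\quad\text{is negligible.}
\end{equation}

Let $m=\lceil L\max(1,n/\|t\|^2)\rceil$. Then $m\le n/2$, and $\|t\|m/n\le CL^2$ because $t_n\le CLn$. Let $J$ consist of the first $m$ indices with $\|Z_j\|\le M_0$. These exist outside an event of probability at most $e^{-n/8}$, on which we put $J=\emptyset$. Let ${\cal G}$ be generated by the indicators of all the events $\|Z_j\|\le M_0$ and by $(Z_j)_{j\notin J}$. Given ${\cal G}$, the scores indexed by $J$ are i.i.d.\ with the law defining $\E_0$.

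Put $(W^\circ,U^\circ)=\E'[(W,U)|{\cal G}]$. By Jensen's inequality and (\ref{ros}), outside a ${\cal G}$-measurable event of negligible probability we have $J\ne\emptyset$, $\|W^\circ\|\le L$ and $\|U^\circ\|\le\eta$. In that case
\[
W=W^\circ+\sqrt{m/n}\,\Gamma_1,\qquad U=U^\circ+\sqrt{m/n}\,(n^{-1/2}\Gamma_2,n^{-1}\Gamma_3,n^{-3/2}\Gamma_4).
\]
Here $\Gamma=(\Gamma_1,\dots,\Gamma_4)=m^{-1/2}\sum_{j\in J}\xi_j$, and the bounded vector $\xi_j$ consists of the first four tensor powers of $\Sigma^{-1/2}Z_j$, centered under $\E_0$. Expanding $R$ at $(W^\circ,U^\circ)$ gives
\[
t^tR=({\cal G}\text{-measurable term})+\sum_{j\in J}\vartheta(Z_j)+{\cal P}(\Gamma),
\]
where the polynomial ${\cal P}$ collects the terms of degree at least 2.

At $(W^\circ,U^\circ)$, the derivatives of $R(w,U)-w$ in $w$ alone are $O(L^C\eta)$, and all other derivatives are $O(L^C)$. The coefficients of ${\cal P}$ are therefore $O(L^C(\eta+n^{-1/2}))=O(\sqrt\eta)$. Moreover $\vartheta(Z)=u^tZ+Z^t\mathbf KZ+\vartheta_3(Z)$, where
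\[
\|u\|=(1+o(1))\frac{\|t\|}{\sqrt n},\qquad \|\mathbf K\|\le CL^C\frac{\|t\|}n=o(\|u\|),
\]
and $|\vartheta_3(Z)|\le CL^C\|t\|n^{-3/2}=o(\min(1,\|u\|))$ for $\|Z\|\le M_0$. By subadditivity, (\ref{c1}) and (\ref{c2}), we get $|\vartheta|_*\ge C^{-1}\min(1,\|t\|/\sqrt n)$. Without (HC) only (\ref{c1}) is needed, since then $\|u\|\le u_0$. Thus $m|\vartheta|_*^2\ge L/C$.

Since $\xi$ is centered, Cauchy--Schwarz gives $\|\E_0[e^{i\vartheta}\xi]\|\le C|\vartheta|_*$. For complex $a$ in the unit polydisc it follows that
\[
|\E_0\exp(i\vartheta+a^t\xi/\sqrt m)|\le1-\tfrac12|\vartheta|_*^2+\frac{C|\vartheta|_*}{\sqrt m}+\frac Cm\le1-\tfrac14|\vartheta|_*^2+\frac Cm .
\]
Raise this to the power $m$ and apply Cauchy's inequalities in $a$. For every fixed monomial in $\Gamma$, the conditional mean of its product with $\exp(i\sum_J\vartheta(Z_j))$ is then $O(e^{-L/C})$. Now expand $e^{i{\cal P}}$ up to order $k-1$. All moments of $\Gamma$ are bounded, so
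\[
|\E'[e^{it^tR}|{\cal G}]|\le C_k(e^{-L/C}+\eta^{k/2}).
\]
As $k$ is arbitrary, (\ref{high}) follows.

\underline{Step 4: smoothing.}
We use the following inequality (Bhattacharya and Ranga Rao, 1976, Corollary 11.5). Let $P$ and ${\cal K}$ be probability measures with ${\cal K}(\|w\|<h)\ge3/4$, and let $Q$ be a finite signed measure of mass 1. Then, with suprema over all balls $B$,
\[
\sup_B|P(B)-Q(B)|\le C\|(P-Q)*{\cal K}\|_{TV}+C\sup_B|Q|(\mathrm{dist}(w,\partial B)\le2h).
\]
Let $P$ be the $\PP'$-law of $R$ and $Q=Q_\mu$. Fix a random vector with all moments finite whose characteristic function vanishes outside the unit ball, and let ${\cal K}$ be its law after division by $t_n$. We can take $h=C/t_n$, and the last term is then $O(1/t_n)$.

By (\ref{low}), (\ref{high}) and the Gaussian decay of $\hat Q_\mu$, the density of $(P-Q)*{\cal K}$ is $O(L^C\eta\rho)$. Here we use that $t_n^d$ is at most a fixed power of $1/\rho$. The variation of this measure outside the ball of radius $3L$ is negligible. Hence
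\[
\sup_B|P(B)-Q(B)|=O(L^C\eta\rho+1/t_n).
\]
This is $o(\rho)$ under (HC), and $o(\rho)+O(n^{-1/2})$ in general. Finally, by (\ref{low}) alone,
\[
\tfrac12\int_0^\infty(P-Q)(\|w\|^2\le x)e^{-x/2}dx=\int(\hat P-\hat Q)(t)\varphi_d(t)\,dt=o(\rho).
\]
Together with (\ref{rad}), this proves the lemma.
\fin

\begin{lemma}\label{lemD}
Let $\PP_z$ be the law under which $Z_1,\dots,Z_{n-1}$ are conditioned to be small and $z_n=z$. Uniformly in $z\in\R^d$ and $x\ge0$,
\[
\PP_z[l_n\le x]=G_d(x)-H(\|z\|,x)+O(\rho^{1/4}).
\]
\end{lemma}
{\bf Proof.} Define $W$ and $U$ by sums over $i<n$. The bounds (\ref{ros}) still hold, so the event ${\cal E}_1=\{\|W\|\le L,\|U\|\le\rho^{1/3}\}$ has probability $1-O(\rho^{1/3})$. Put $s=\rho^{1/4}$ and write
\[
2\sum_{i<n}\log(1+\lambda^tz_i)=2\lambda^tW-\Theta(\lambda).
\]
On ${\cal E}_1$, Taylor's formula gives $|\Theta(\lambda)-\|\lambda\|^2|\le s\|\lambda\|^2$ for $\|\lambda\|\le4L$. By convexity, $\lambda^t\nabla\Theta(\lambda)\ge\Theta(\lambda)$. So, when $\|\lambda\|=4L$ and $1+\lambda^tz>0$,
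\[
\lambda^t\nabla\{2\lambda^tW-\Theta(\lambda)+2\log(1+\lambda^tz)\}\le8L^2-16(1-s)L^2+2<0 .
\]
By concavity along rays, the supremum defining $l_n$ can be restricted to $\|\lambda\|\le4L$. The same is true with $(1\pm s)\|\lambda\|^2$ in place of $\Theta$. Therefore, on ${\cal E}_1$,
\[
\Psi\Big(\frac W{\sqrt{1+s}},\frac z{\sqrt{1+s}}\Big)\le l_n\le\Psi\Big(\frac W{\sqrt{1-s}},\frac z{\sqrt{1-s}}\Big).
\]
The sublevel sets of $w\mapsto\Psi(w,z)$ are convex. For $k$ standardized i.i.d.\ vectors $\xi_j$, the error of the central limit theorem over convex sets is at most $Ck^{-1/2}\E\|\xi_1\|^3$ (Bentkus, 2003). By (\ref{mom}) this error is $O(\sqrt\rho)$ for $W$, whose mean is $O(\sqrt\rho)$ and whose covariance is $I+O(n^{-1})$. So $W/\sqrt{1\pm s}$ may be replaced by $N$ at a cost $O(s)$. By Lemma \ref{lemH}(i), $z/\sqrt{1\pm s}$ may be replaced by $z$ at the same cost.
\fin

\noindent{\bf Proof of Theorem \ref{th1}.}
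Let $R^\pm$ be the vectors of Lemma \ref{lemB} with $a_1=a_2=a_3=\pm\sqrt\eta$. By Lemma \ref{lemA}, $\|R^-\|^2\le l_n\le\|R^+\|^2$ on ${\cal E}$. Hence, up to an admissible error,
\[
\PP'[l_n\le x]=G_d(x)-(\tfrac12k_4-\tfrac13\|m_3\|^2)\gamma_{d+2}(x).
\]
The probabilities of no large score, of exactly one, and of at least two are $1-np_n$, $np_n$ and 0, each up to $O((np_n)^2)=o(\rho)$. Also $np_n\rho^{1/4}=o(\rho)$. With Lemma \ref{lemD} we obtain, up to an admissible error,
\begin{equation}\label{sum}
\PP[l_n\le x]=G_d(x)-(\tfrac12k_4-\tfrac13\|m_3\|^2)\gamma_{d+2}(x)-n\E[H(\|z\|,x);Z\text{ large}].
\end{equation}
Since $\Sigma\to I$, Lemma \ref{lemH}(i) gives, uniformly in $x$ and $Z$,
\[
|H(\|z\|,x)-H(\|Z\|/\sqrt n,x)|\le o(1)\min(\|Z\|^4/n^2,1).
\]
Lemma \ref{lemH}(ii) gives $\frac12k_4\gamma_{d+2}(x)=n\E[H(\|Z\|/\sqrt n,x);Z\text{ small}]+o(\rho)$, uniformly in $x$. Finally, $n^{-1/2}\E[\|Z\|^3;\eta\sqrt n<\|Z\|\le\sqrt n]\le\rho/\eta$. With (\ref{mom}) this yields
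\[
m_3=n^{-1/2}\E[Z^{\otimes3};\|Z\|\le\sqrt n]+o(\sqrt\rho).
\]
So the right side of (\ref{sum}) is $G_d(x)-D_n(x)+o(\rho)$, uniformly in $x$.
\fin

\noindent{\bf Proof of Theorem \ref{th2}.}
By Lemma \ref{lemH}, $0\le H(r,x)\le C\min(r^4,1)$ for all $x$, and $H(r,x)\ge C^{-1}\min(r^4,1)$ for $x$ in a compact subset of $(0,\infty)$.

Suppose that $\E\|Z\|^4=\infty$, so that $n\rho\to\infty$. For every $k>0$, Cauchy--Schwarz gives
\[
n^{-1/2}\E[\|Z\|^3;\|Z\|\le\sqrt n]\le k^3n^{-1/2}+\big(\rho\,\E[\|Z\|^2;\|Z\|>k]\big)^{1/2}.
\]
The second term of (\ref{Dn}) is thus $o(\rho)$, uniformly in $x$.

Suppose that $\E\|Z\|^4<\infty$. Lemma \ref{lemH}(ii) and dominated convergence give $nD_n\to b\gamma_{d+2}$ uniformly. Apply Bessel's inequality to each entry of $ZZ^t$, using the orthonormal system formed by 1 and the coordinates of $Z$, and sum. This gives $\E\|Z\|^4\ge d+\|\E Z^{\otimes3}\|^2$, whence $b\ge\frac16\E\|Z\|^4+\frac d3>0$.

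In both cases $-o(\rho)\le D_n(x)\le C\rho$ uniformly in $x$, and $D_n(x)\ge C^{-1}\rho$ on compact subsets of $(0,\infty)$. Theorem \ref{th1} now gives (i) and the upper bound in (ii). It also gives
\[
2\Delta_n\ge\int_0^\infty(D_n-e_n)(x)e^{-x/2}dx\ge C^{-1}\rho,
\]
which is the lower bound in (ii).
\fin

\noindent{\bf Proof of Corollary \ref{cor1}.}
Since $n\rho_n\uparrow\E\|Z\|^4$, claim (i) follows from Theorems \ref{th1} and \ref{th2} and the limit $nD_n\to b\gamma_{d+2}$. Claim (ii) follows from Theorem \ref{th2}(i) and
\[
n\PP[\|Z\|>\sqrt n]\le\rho_n=\frac4n\int_0^{\sqrt n}t^3\,\PP[\|Z\|>t]\,dt .
\]
\fin

\noindent{\bf Proof of Corollary \ref{cor2}.}
Condition (HC) holds by Lemma \ref{lemC}(i). We have $\|Z\|=\delta a(X)|\varepsilon|/\sigma$, where $a^2=\dot f^t\mathbf A^{-1}\dot f$ is bounded and $\varepsilon$ is independent of $(X,\delta)$. By dominated convergence,
\[
\PP[\|Z\|>t]\sim\E[\pi(X)a(X)^\nu]\,\PP[|\varepsilon|>\sigma t].
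\]
In particular $\E\|Z\|^4=\infty$. Theorem \ref{th1} and the proof of Theorem \ref{th2} then give
\[
(1-\alpha)-CP_n\sim n\E H(\|Z\|/\sqrt n,c)=n\int_0^\infty\PP[\|Z\|>r\sqrt n]\,\partial_rH(r,c)\,dr .
\]
Fix $0<s<\min(1,4-\nu)$. By Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), there is $t_0$ such that the ratio $\PP[\|Z\|>r\sqrt n]/\PP[\|Z\|>\sqrt n]$ is at most $2\max(r^{-\nu-s},r^{-\nu+s})$ when $n$ is large and $r\sqrt n\ge t_0$. By Lemma \ref{lemH}(i), this bound is integrable against $\partial_rH$, and the range $r<t_0/\sqrt n$ contributes only $O(n^{-1})$. The ratio tends to $r^{-\nu}$, so dominated convergence concludes the proof.
\fin

\noindent{\bf Proof of Theorem \ref{th3}.}
Write $\hat c=\hat c_n(\beta^0)$. By Lemma \ref{lemH}, $c(r)$ is well defined and increasing, and $G_d(c(r))-G_d(c)=H(r,c(r))$. Since $\gamma_{d+2}(x)=x\gamma_d(x)/d$, we get $c(r)-c\sim cr^4/(2d)$ as $r\to0$. Let $\tilde z_i=(\sum_{k\le n}z_kz_k^t)^{-1/2}z_i$, so that $h_{ij}=\tilde z_i^t\tilde z_j$.

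Suppose first that all scores are small and ${\cal E}$ holds. Then $r_i=\|z_i\|(1+O(\eta))$ and
\[
\sum_{i\ne j}h_{ij}^3=\Big\|\sum_i\tilde z_i^{\otimes3}\Big\|^2-\sum_ih_{ii}^3=\|T\|^2+O(\eta S).
\]
Hence $(c/\hat c)^{1/2}=1-\tau/(4d)+\|T\|^2/(6d)+o(1)S$, where $o(1)$ is bounded by a nonrandom null sequence. By Lemma \ref{lemA}, $c\,l_n/\hat c$ lies between two statistics $\|R\|^2$ of Lemma \ref{lemB}, with $a_1\to-1/(4d)$, $a_2\to1/(6d)$ and $a_3\to0$. For both of them $b_n=o(\rho)$. Thus $\PP'[l_n\le\hat c]=1-\alpha+o(\rho)$.

Now work under $\PP_z$, on the event ${\cal E}_1$ and with the notation of the proof of Lemma \ref{lemD}. We have $r_n^2=z^t(I+V)^{-1}z$, $\|\tilde z_n\|\le1$, and $h_{ii}\le2\|z_i\|^2$ for $i<n$. The tensor $\tilde T=\sum_{i<n}\tilde z_i^{\otimes3}$ satisfies $\|\tilde T\|\le C\|T\|$. Therefore
\[
\sum_{i<n}[c(r_i)-c]=O(\rho^{1/3}),\qquad
\sum_{i\ne j}h_{ij}^3=\|\tilde T\|^2-\sum_{i<n}h_{ii}^3+2\tilde T[\tilde z_n^3]=O(\rho^{1/3}).
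\]
It follows that $c((1-s)\|z\|)-s\le\hat c\le c((1+s)\|z\|)+s$, with $s=\rho^{1/4}$. Lemma \ref{lemD} and Lemma \ref{lemH}(i), (iii) give $\PP_z[l_n\le\hat c]=1-\alpha+O(\rho^{1/8})$, uniformly in $z$.

Since $np_n\rho^{1/8}+(np_n)^2=o(\rho)$, averaging over the number of large scores proves the theorem.
\fin

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Bentkus, V., 2003. On the dependence of the Berry--Esseen bound on dimension. {\it J. Statist. Plann. Inference} 113, 385--402.
\item Bhattacharya, R.N., Ghosh, J.K., 1978. On the validity of the formal Edgeworth expansion. {\it Ann. Statist.} 6, 434--451.
\item Bhattacharya, R.N., Ranga Rao, R., 1976. {\it Normal Approximation and Asymptotic Expansions}. Wiley.
\item Bickel, P.J., G\"otze, F., van Zwet, W.R., 1986. The Edgeworth expansion for $U$-statistics of degree two. {\it Ann. Statist.} 14, 1463--1484.
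\item Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. {\it Regular Variation}. Cambridge University Press.
\item Chen, S.X., 1993. On the accuracy of empirical likelihood confidence regions for linear regression model. {\it Ann. Inst. Statist. Math.} 45, 621--637.
\item Chen, S.X., Cui, H., 2007. On the second-order properties of empirical likelihood with moment restrictions. {\it J. Econometrics} 141, 492--516.
\item Ciuperca, G., 2010. Random nonlinear model with missing responses. arXiv:1005.3162.
\item DiCiccio, T., Hall, P., Romano, J., 1991. Empirical likelihood is Bartlett-correctable. {\it Ann. Statist.} 19, 1053--1061.
\item Hall, P., 1982. {\it Rates of Convergence in the Central Limit Theorem}. Pitman.
\item Hall, P., 1987. Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. {\it Ann. Probab.} 15, 920--931.
\item Hall, P., Wang, Q., 2004. Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. {\it Ann. Probab.} 32, 1419--1437.
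\item Hjort, N.L., McKeague, I.W., Van Keilegom, I., 2009. Extending the scope of empirical likelihood. {\it Ann. Statist.} 37, 1079--1111.
\item Liu, Y., Chen, J., 2010. Adjusted empirical likelihood with high-order precision. {\it Ann. Statist.} 38, 1341--1362.
\item Owen, A.B., 1990. Empirical likelihood ratio confidence regions. {\it Ann. Statist.} 18, 90--120.
\item Shen, X., Xu, L., 2026. An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\item Tsao, M., 2004. Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. {\it Ann. Statist.} 32, 1215--1221.
\item Whang, Y.-J., 2006. Smoothed empirical likelihood methods for quantile regression models. {\it Econometric Theory} 22, 173--205.
\item Xue, L., 2009. Empirical likelihood for linear models with missing responses. {\it J. Multivariate Anal.} 100, 1353--1366.
\end{description}

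\end{document}
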